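# When karma backfires: Sharp limits of CARMA under heterogeneous delay penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

CARMA reserves a share $\theta$ of a bottleneck for commuters who bid non-tradable karma. It is known to benefit everyone when the ratio $\beta/\alpha$ of the schedule penalty to the queuing penalty is the same for all commuters on all days. We ask how much this ratio may vary before the scheme does harm. We work in continuous time, with divisible karma, uniform redistribution, a common desired arrival time and a common late-to-early penalty ratio. For commuters who minimize long-run average cost, we give sharp answers in terms of the spread $R$, the largest value of $\beta/\alpha$ divided by the smallest.

Everyone gains if $R<2$, and someone can lose if $R>2$. If each commuter's own ratio is constant over time, this threshold rises to $(3+\sqrt{9-8\theta})/2$. If the ratio fluctuates, *everyone* can lose, even when all commuters are statistically identical. We find the exact spread beyond which this is possible ($8/3$ for $\theta=1/5$). We also find the exact worst-case factor of such a unanimous loss, $(2-\theta)/(2-2\theta+\theta^2)\le(1+\sqrt2)/2$. The mean queuing delay can increase exactly when $R>(2-\theta)/(1-\theta)$. Both guarantees of a gain for everyone extend to stationary Nash equilibria with discount factor close to one, and we construct explicit discounted equilibria in which everyone loses.

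## 1. Introduction

A toll lane replaces wasteful queuing by payments, but it favors those who can afford to pay. Elokda et al. [1] proposed CARMA to obtain the first effect without the second. Commuters bid non-tradable karma for a queue-free fast lane, the slow lane stays open to all, and the proceeds are shared equally. Each commuter's Value of Time (VOT) changes from day to day, so karma saved on calm days can be spent on urgent ones. Their central guarantee [1, Proposition 4] is that every type of commuter is strictly better off than under no intervention (NOM).

This guarantee assumes that the VOT multiplies the queuing penalty $\alpha$ and the schedule penalties $\beta,\gamma$ by one common factor. Yet these penalties need not move together. A day with a fixed appointment differs from a day with a restless child in the car. Heterogeneous penalties are listed in [1] as a direction in which to extend the guarantee.

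We ask the opposite question: *can a karma lane leave everybody worse off, and how much variation in $\beta/\alpha$ does that take?* Such an outcome may seem unlikely, since participation is voluntary, no capacity is wasted and no payment leaves the system. However, the queue in a lane depends on who uses it. Commuters with a low $\beta/\alpha$ avoid the peak and add little to the queue. If they win the fast lane, the others are left to compete for the peak on less capacity.

Our contributions, within the model of Section 3, are as follows. The first three concern commuters who do not discount.

- We show that CARMA can be strictly Pareto dominated by NOM. We determine exactly which spreads allow this and how large the loss can be (Proposition 4).
- We find the exact worst-case effect on the mean queuing delay for every spread (Proposition 5).
- We find the sharp spread below which everyone gains, both when $\beta/\alpha$ fluctuates and when it is a fixed personal trait (Proposition 6).
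- We extend these last guarantees to sufficiently patient discounting commuters, and exhibit the unanimous loss in exact discounted equilibria (Proposition 7).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat losses and gains, and Section 6 treats discounting. Section 7 gives numerical examples and Section 8 concludes. All proofs are in the appendices.

## 2. Related work

The bottleneck model is due to Vickrey [2]. Newell [3] and Arnott, de Palma and Lindsey [4] showed how heterogeneous commuters sort themselves by $\beta/\alpha$; see [5] for a recent treatment. Our cost formulas are a form of their results.

The closest work concerns monetary pay lanes. Van den Berg and Verhoef [6, 7] showed that heterogeneity in $\alpha$ relative to $\beta$ lowers congestion externalities and reduces the relative efficiency of pay lanes. Hall [8] emphasized that tolls hurt inflexible poor commuters, and studied when pricing some lanes is a Pareto improvement if it also raises throughput. The effect of lane composition that drives our examples belongs to this literature. To our knowledge, the sharp bounds over all populations are new. One of them also applies to monetary tolls. Paid priority in static networks is studied in [9].

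Karma economies were formulated as dynamic population games in [10]. Elokda et al. [11] introduced the karma equilibrium with a long-run average budget, which we adopt, and showed under suitable conditions that it maximizes long-run Nash welfare. Our negative results arise because the cost of the unpriced lane depends on the allocation. Our positive results use the classical observation that, with equal incomes, anyone can afford anyone else's purchases [12].

## 3. CARMA with dynamic delay penalties

### 3.1. Slots and lanes

A population of $N$ commuters, treated as a unit mass, crosses a bottleneck of capacity $s$. All share the desired arrival time and the ratio $\eta=\gamma/\beta$.

We index an arrival time by its *slot* $x\ge0$, the share of the population that the whole bottleneck can serve at times with a smaller schedule cost. Each slot corresponds to one early and one late arrival time, which we treat together. Take $\eta N/((1+\eta)s)$ as the unit of time. Using slot $x$ after queuing for a time $w$ then costs
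$$\alpha w+\beta x .$$
Per unit of $x$, the fast lane has capacity $\theta\in(0,1)$ and the slow lane has capacity $1-\theta$. Under NOM there is one free lane of capacity $1$.

### 3.2. Dynamic delay penalties

There are finitely many types $\tau$, with masses $g_\tau>0$. Each commuter of type $\tau$ independently follows an irreducible Markov chain on a finite set $\mathcal U_\tau$. State $u$ has penalties $0<\beta_u<\alpha_u$ and stationary population mass $n_u$. We write $\mathbb E_\tau$ for the stationary average over $\mathcal U_\tau$.

We call $\rho_u=\beta_u/\alpha_u$ the *rigidity* of state $u$, and $\max_u\rho_u/\min_u\rho_u$ the *spread* of the population. Rigidity is *fixed* if it is constant on each $\mathcal U_\tau$. In that case each type has an arbitrary VOT process in the sense of [1], together with its own penalty ratio. The setting of [1] has spread $1$.

Multiplying every $\alpha_u$ by a constant divides queuing times by that constant and leaves costs unchanged. For a population with spread at most $R$, we therefore normalize rigidities to lie in $[1/R,1]$.

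### 3.3. Equilibria

A *traffic state* consists of densities $\sigma_u,\varphi_u$ of state-$u$ commuters over slow and fast slots, a queuing time $w(x)\ge0$ and a threshold bid $P(x)\ge0$. They satisfy $\int(\sigma_u+\varphi_u)=n_u$ and
$$\sum_u\sigma_u\le1-\theta\ \text{ with equality where } w>0,\qquad \sum_u\varphi_u\le\theta\ \text{ with equality where } P>0 .$$
A user of fast slot $x$ pays $P(x)$ and does not queue. Every commuter receives the mean payment $\bar p=\int P\sum_u\varphi_u<\infty$ each day.

**Definition 1 (Karma equilibrium).** A traffic state is a karma equilibrium (KE) if each type's state-dependent, randomized choice of lane and slot minimizes its average cost, subject to an average payment of at most $\bar p$.

**Definition 2 (Stationary Nash equilibrium).** Fix $\delta\in(0,1)$. A commuter with balance $k\ge0$ may take any slow slot, or any fast slot with $P(x)\le k$. The next balance is $k-\text{payment}+\bar p$. A stationary Nash equilibrium (SNE) consists of a traffic state, policies minimizing expected $\delta$-discounted cost, and a stationary distribution of states and balances under which these policies generate that traffic state.

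**Remark (Relation to the original model).** In [1], time and karma are discrete and tied bids are rationed. Here both are continuous, and commuters take the threshold bids as prices. All our results concern this idealization.

Let $\bar c_\tau$ and $\bar c_\tau^{\rm NOM}$ be the long-run average costs of type $\tau$ under CARMA and NOM. The type *gains* if $\bar c_\tau<\bar c_\tau^{\rm NOM}$ and *loses* if $\bar c_\tau>\bar c_\tau^{\rm NOM}$. Dividing by the average VOT, as in [1], does not affect these comparisons. Let $\bar q$ and $\bar q^{\rm NOM}$ be the population's mean queuing delays.

### 3.4. Equilibrium costs and existence

Throughout, $i,i'$ denote random slow-lane users and $j,j'$ random fast-lane users, all independent. Define
$$r(\rho,\rho')=\min\{1,\rho'/\rho\},\qquad z(\rho)=\mathbb E\,r(\rho,\rho_i),\qquad f(\rho)=\mathbb E\,r(\rho,\rho_j).$$

**Proposition 1 (Equilibrium costs).** In any KE or SNE, both lanes are full on $[0,1]$ and empty beyond, and every type pays $\bar p>0$ on average. The least slow-lane cost in a state with parameters $(\beta,\rho)$ is $\beta z(\rho)$. Moreover,
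$$\bar c_\tau^{\rm NOM}=\mathbb E_\tau\big[\beta\,\big((1-\theta)z(\rho)+\theta f(\rho)\big)\big].\tag{1}$$

*Proof.* See Appendix B.1.

Thus CARMA changes the cost of a slow-lane trip by $\theta\beta\,(z(\rho)-f(\rho))$. The question is whether the fast-lane trips that karma buys make up for this change.

**Proposition 2 (Existence).** Every population has a KE.

*Proof.* See Appendix B.3.

## 4. When CARMA does harm

### 4.1. Identical commuters with two kinds of days

Let $\nu$ be a finitely supported distribution on $(0,1]$, and let $b\ge1$. The population $\mathcal E(\nu,b)$ has a single type, whose days are independent:

- with probability $1-\theta$ the day is *ordinary*, with $\beta=1$ and $\rho=1$;
- with probability $\theta$ the day is *special*, with $\beta=b$ and $\rho$ drawn from $\nu$.

For any distribution $\nu$ on $(0,1]$, define
$$J(\nu)=(1-\theta)\int\rho\,d\nu(\rho)+\theta\iint r(\rho,\rho')\,d\nu(\rho)\,d\nu(\rho').$$

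**Proposition 3.** The population $\mathcal E(\nu,b)$ has a KE in which the fast lane carries exactly the special days. If $b>1$, every KE has this form. The cost ratio at such a KE is continuous in $b$, and at $b=1$ it equals
$$\frac{\bar c}{\bar c^{\rm NOM}}=\frac{1-\theta/2}{1-\theta+\theta J(\nu)}.\tag{2}$$

*Proof.* See Appendix B.4.

So for $b$ close to $1$, everyone loses whenever $J(\nu)<1/2$. The next result shows that no population, with any number of types, produces a unanimous loss at a smaller spread or by a larger factor than this family.

### 4.2. Unanimous loss

Define
$$R_{\rm all}(\theta)=\begin{cases}\dfrac{2(1-\theta)}{1-2\theta},&\theta\le\frac14,\\[3mm]\Big(1+\dfrac1{\sqrt\theta}\Big)\exp\Big(\dfrac{2\sqrt\theta-1}{1-\sqrt\theta}\Big),&\theta>\frac14,\end{cases}\qquad\qquad \Gamma(\theta)=\frac{2-\theta}{2-2\theta+\theta^2}.$$

**Proposition 4 (Unanimous loss).**

(a) If the spread is at most $R_{\rm all}(\theta)$, then in every KE some type does not lose. For every $R>R_{\rm all}(\theta)$, there is a one-type population with spread at most $R$ that loses in every KE.

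(b) For any spread, every KE has a type with $\bar c_\tau\le\Gamma(\theta)\,\bar c_\tau^{\rm NOM}$. No smaller constant suffices, even for one-type populations.

*Proof.* See Appendix B.5.

The largest value of $\Gamma$ is $(1+\sqrt2)/2\approx1.207$, attained at $\theta=2-\sqrt2$.

**Remark (Monetary tolls).** The proof bounds total travel cost, measured in a unit in which each commuter minimizes cost plus payment. It therefore also covers a monetary toll that clears the fast lane slot by slot and vanishes where that lane has spare capacity. Such a toll can raise total travel cost exactly for spreads above $R_{\rm all}(\theta)$, and the worst-case factor is $\Gamma(\theta)$.

### 4.3. Longer queues

**Proposition 5 (Queuing delay).** In any KE or SNE of a population with spread at most $R$,
$$\frac{\bar q}{\bar q^{\rm NOM}}\le\frac{1-\theta}{(1-\theta)^2+\theta(2-\theta)/R}.$$
Some KE attains this bound. Hence CARMA can increase the mean queuing delay if and only if $R>(2-\theta)/(1-\theta)$.

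*Proof.* See Appendix B.6.

## 5. When everyone gains

Define
$$R_{\rm fix}(\theta)=\frac{3+\sqrt{9-8\theta}}2\in(2,3).$$

**Proposition 6 (Strong Pareto improvement).** Consider populations with spread at most $R$.

(a) If $R<2$, every type gains in every KE. If $R>2$, some population has a KE in which a type loses.

(b) Suppose that rigidity is fixed. If $R<R_{\rm fix}(\theta)$, every type gains in every KE. If $R>R_{\rm fix}(\theta)$, some population has a KE in which a type loses. For any $R$, a type of least rigidity gains in every KE.

(c) For any spread, every type in every KE has $\bar c_\tau\le\bar c_\tau^{\rm NOM}/(1-\theta)$. No smaller constant works for all spreads, even with fixed rigidity.

*Proof.* See Appendix B.7.

Part (a) holds because anyone can afford an equal share of every fast slot. For (b), a commuter is harmed only if flexible types occupy more than their share of the fast lane. Since they have the same income as everyone else, they must then be riding cheaply, and the commuter can imitate them. Part (c) says that the worst outcome for an individual is the same as closing the fast lane.

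By the last sentence of (b), a unanimous loss requires rigidity to vary over time. It cannot be seen in a model with only static heterogeneity.

## 6. Commuters who discount the future

**Proposition 7 (Discounting).**

(a) Suppose that the spread is at most $R$, and that either $R<2$, or rigidity is fixed and $R<R_{\rm fix}(\theta)$. There is $\delta_0<1$, depending only on $\theta$ and $R$, such that every type gains in every SNE with $\delta\ge\delta_0$.

(b) Let $\theta$ be rational and let $\nu$ be finitely supported on $(0,1]$. For each $\delta\in(0,1)$ there is a one-type population, depending on $\delta$, that has the rigidity distribution of $\mathcal E(\nu,1)$ and an explicit SNE. Its cost ratio tends to (2) as $\delta\to1$.

*Proof.* See Appendix B.8.

In (a), $\delta_0$ does not depend on how variable or persistent the penalties are. By (b), for rational $\theta$ a unanimous loss also occurs in discounted equilibria whenever spreads above $R_{\rm all}(\theta)$ are allowed. We do not claim that every population has an SNE.

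## 7. Numerical examples

We use the parameters of [1]: $N=9000$, $s=60$ veh/min, $\theta=0.2$, and $(\alpha,\beta,\gamma)=(6.4,4,16)$ per hour on ordinary days. In [1], all three penalties are multiplied by $6$ on one day in five. Table 1 compares this with multiplying only $\alpha$, using the KE of Proposition 3.

**Table 1.** Average cost and queuing delay for identical commuters.

| Special days | Cost, NOM | Cost, CARMA | Queue, NOM | Queue, CARMA |
|---|---|---|---|---|
| all penalties $\times6$ | 16.00 | 11.20 | 37.50 min | 30 min |
| only $\alpha\times6$ | 6.93 | 7.20 | 26.25 min | 30 min |

The first row recovers the reductions of 30% and 20% reported in [1]. In the second, everyone's cost rises by 3.8% and the queue by 14%. The SNE of Proposition 7(b), with $\delta=0.99$ and a ten-day cycle, raises everyone's cost by 3.2%.

The second row has $\alpha>\gamma$ on special days, but this is inessential. With $\gamma/\beta=4$, every spread below $4$ is compatible with $\beta<\alpha<\gamma$, and $R_{\rm all}(0.2)=8/3$.

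**Table 2.** Spreads above which each outcome is possible in a KE, and the worst unanimous loss.

| $\theta$ | Someone loses | Someone loses, fixed rigidity | Longer queue | Everyone loses | $\Gamma(\theta)$ |
|---|---|---|---|---|---|
| 0.1 | 2 | 2.93 | 2.11 | 2.25 | 1.050 |
| 0.2 | 2 | 2.86 | 2.25 | 2.67 | 1.098 |
| 0.5 | 2 | 2.62 | 3 | 9.93 | 1.200 |

## 8. Conclusions

For patient commuters, the Pareto improvement of CARMA survives any variation of $\beta/\alpha$ by a factor below two. It survives somewhat more when that ratio is a fixed trait. Beyond these thresholds the scheme can hurt rigid commuters, and with enough day-to-day variation it can hurt everyone. An appraisal of a karma lane should therefore estimate how the queuing and schedule penalties move relative to each other, and not only how the VOT varies.

We have not treated discrete time grids, heterogeneous $\gamma/\beta$ or heterogeneous desired arrival times. It also remains open whether a time-dependent redistribution rule can exclude a unanimous loss without knowledge of the penalty processes.

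## Appendix A. Bottleneck preliminaries

The following is the classical sorting result [3, 4] in the form we need.

**Lemma 8.** Suppose that a lane is full on $[0,1]$ and empty beyond, and that $h\ge0$ vanishes almost everywhere on $(1,\infty)$. Suppose that each user has one of finitely many slopes $v\ge0$ and chooses $x$ to minimize $vx+h(x)$. Let $v',v''$ be the slopes of two independent users. Then, for every $v\ge0$,
$$U(v):=\inf_x\{vx+h(x)\}=\mathbb E\min\{v,v'\}.$$
The averages of $vx$ and of $h(x)$ over users both equal $\frac12\mathbb E\min\{v',v''\}$.

*Proof.* The function $U$ is concave and nondecreasing, with $0\le U(v)\le v$. Every slot used at slope $v$ is a supergradient of $U$ at $v$. Users are therefore sorted by decreasing slope, and those with slope $v$ fill $[\Pr(v'>v),\Pr(v'\ge v)]$.

Two consecutive slopes share a supergradient, so $U'(v)=\Pr(v'>v)$ between them. Above the largest slope, $U$ is constant because it is nondecreasing and has supergradient $0$ at that slope. Below the smallest slope, $U'\ge1$ and $0\le U(v)\le v$ give $U(v)=v$. Integrating proves the formula.

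The mean slot at slope $v$ is $\Pr(v'>v)+\frac12\Pr(v'=v)$. This gives the average of $vx$. Subtracting it from $\mathbb E\,U(v')$ gives the average of $h$. ∎

## Appendix B. Proofs

### B.1. Proof of Proposition 1

A slot with spare capacity in either lane can be used with no queue and no payment. Every larger slot costs strictly more and leaves no more karma, so it is not used. Both lanes are thus full up to a common slot and empty beyond it. Since the total mass is $1$, that slot is $1$. The same argument applies under NOM.

Slow-lane users minimize $\rho x+w(x)$. By Lemma 8, the least slow-lane cost is $\alpha\,\mathbb E\min\{\rho,\rho_i\}=\beta z(\rho)$. Applying the lemma to the whole population gives (1).

If $\bar p=0$, almost every fast slot is free, and almost every commuter would move to a free slot nearer $0$. Hence $\bar p>0$.

In a KE, each type pays at most $\bar p$ and the population average is $\bar p$, so each pays exactly $\bar p$. In an SNE, successive balances $k,k^+$ have the same law within a type, and $k^+-k$ is integrable. Letting $L\to\infty$ in $\mathbb E[\min\{k^+,L\}-\min\{k,L\}]=0$ gives $\mathbb E[k^+-k]=0$, as required. ∎

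### B.2. Supporting lemmas

**Lemma 9 (Value of karma).** A traffic state is a KE if and only if every type pays $\bar p$ on average and there are $\lambda_\tau>0$ such that almost every commuter minimizes $\text{cost}+\lambda_\tau\cdot\text{payment}$.

*Proof.* Sufficiency is weak duality. For necessity, each type solves a convex problem with one constraint. Always taking the slow lane satisfies that constraint strictly, so a Lagrange multiplier $\lambda_\tau\ge0$ exists. It cannot be $0$, because fast slot $0$ has zero cost while almost every commuter has positive cost. The claim on payments is in Proposition 1. ∎

**Lemma 10 (Affordable lotteries).** Let $\Lambda\ge0$ be a function on $[0,1]$ with $\int\Lambda\le1$ and $\int P\Lambda\le\bar p$. Then every type satisfies
$$\bar c_\tau\le\mathbb E_\tau\Big[\beta\Big(z(\rho)-\int_0^1(z(\rho)-y)_+\,\Lambda(y)\,dy+e\Big)\Big],$$
where $e=0$ in a KE and $e=5(1-\delta)^{1/4}$ in an SNE.

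*Proof.* Each day, draw a fast slot $y$ with density $\Lambda$, or no slot with the remaining probability. Make the draws independent of each other and of the penalties. Use the drawn slot if $y<z(\rho)$, and use the slow lane otherwise. This plan meets the average budget, which proves the claim for a KE.

In an SNE, put $d=1-\delta$. By stationarity, $\bar c_\tau$ is $d$ times the mean optimal discounted cost, so any feasible plan bounds it from above. We make the plan feasible from any balance in three steps. Each step replaces some trips by slow-lane trips, on events independent of the penalties, at a loss of at most $\beta$ per trip.

1. Discard draws with $P(y)>d^{-1/4}\bar p$. By Markov's inequality they have probability at most $d^{1/4}$. The remaining price $X$, in units of $\bar p$, has mean at most $1$ and variance at most $d^{-1/4}$.
2. Use only the slow lane for the first $n=\lceil d^{-3/4}\rceil+1$ days. These days have normalized discounted weight at most $dn\le3d^{1/4}$.
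3. Number the following days $t=0,1,\dots$, and abandon the fast lane for good once $X_0+\dots+X_t>n+t$. Until then, income covers all payments. By Kolmogorov's inequality, abandonment by day $t$ has probability at most $(t+1)d^{-1/4}/(n-1)^2\le(t+1)d^{5/4}$. Its normalized discounted weight is at most $d\sum_t\delta^t(t+1)d^{5/4}=d^{1/4}$.

The three losses total at most $5d^{1/4}\,\mathbb E_\tau\beta$. ∎

**Lemma 11.** Let $\varepsilon=1/R_{\rm all}(\theta)$. The minimum of $J$ over distributions on $[\varepsilon,1]$ is $1/2$.

*Proof.* Suppose first that $\theta\le1/4$, so that $\varepsilon\ge\theta/(1-\theta)$. Since $r(\rho,\rho')\ge\varepsilon/\rho\ge1-(\rho-\varepsilon)/\varepsilon$,
$$J(\nu)\ge(1-\theta)\varepsilon+\theta+\Big(1-\theta-\frac\theta\varepsilon\Big)\int(\rho-\varepsilon)\,d\nu\ge(1-\theta)\varepsilon+\theta=\frac12 .$$
The point mass at $\varepsilon$ gives equality.

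Now let $\theta>1/4$, and put $H(t)=\int\rho^{-1}\mathbf 1\{\rho>t\}\,d\nu(\rho)$ for $t\in(0,1)$. This function is nonnegative and constant on $(0,\varepsilon)$. By Fubini's theorem,
$$\int H\,dt=1,\qquad\int2tH\,dt=\int\rho\,d\nu,\qquad\int2tH^2\,dt=\iint\frac{\min\{\rho,\rho'\}}{\max\{\rho,\rho'\}}\,d\nu\,d\nu .$$
Because $r(\rho,\rho')+r(\rho',\rho)=1+\min\{\rho,\rho'\}/\max\{\rho,\rho'\}$, we obtain
$$J(\nu)=\frac\theta2+\int_0^1t\,\big(2(1-\theta)H+\theta H^2\big)\,dt,$$
which is convex in $H$.

Set $c=\theta^{-1/2}-1\in(0,1)$ and $t_1=\theta c/(1-\theta)<1$. The definition of $R_{\rm all}$ gives $c\,(1+\log(t_1/\varepsilon))=1$. Let $\nu^*$ be the distribution with an atom of mass $c$ at $\varepsilon$ and density $c/\rho$ on $(\varepsilon,t_1)$. Its function $H^*$ and the gradient $\chi=2t(1-\theta+\theta H^*)$ are:

| Interval | $H^*(t)$ | $\chi(t)$ |
|---|---|---|
| $(0,\varepsilon)$ | $c(2/\varepsilon-1/t_1)$ | $4\theta ct/\varepsilon$, with mean $2\theta c$ |
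| $(\varepsilon,t_1)$ | $c(1/t-1/t_1)$ | $2\theta c$ |
| $(t_1,1)$ | $0$ | at least $2\theta c$ |

The difference $H-H^*$ is constant on the first interval and nonnegative on the last. By convexity,
$$J(\nu)-J(\nu^*)\ge\int\chi\,(H-H^*)\ge2\theta c\int(H-H^*)=0 .$$
Finally, $\int\rho\,d\nu^*=ct_1$, so
$$J(\nu^*)=\frac\theta2+\frac12\int\chi H^*+(1-\theta)\int tH^*=\frac\theta2+\theta c+\frac{\theta c^2}2=\frac12 .\qquad∎$$

### B.3. Proof of Proposition 2

Let $\mathcal K$ be the set of vectors $(m_u,y_u)_u$ with $m_u=\int\varphi_u\le n_u$ and $y_u=\int x\varphi_u(x)\,dx$, for densities $\varphi_u\ge0$ on $[0,1]$ that sum to $\theta$. It is nonempty and convex, and it is compact by weak-* compactness of the set of densities. Let $\Omega$ be the simplex of weights on types.

Given $(m,y,\omega)\in\mathcal K\times\Omega$, put $v_u=\omega_\tau\beta_u$ for $u\in\mathcal U_\tau$, and
$$z_u=\sum_{u'}\frac{n_{u'}-m_{u'}}{1-\theta}\,r(\rho_u,\rho_{u'}),\qquad C_u=\sum_{u'}\frac{m_{u'}}\theta\min\{v_u,v_{u'}\},$$
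$$p_\tau=\sum_{u\in\mathcal U_\tau}(m_uC_u-v_uy_u),\qquad\bar p=\sum_\tau p_\tau .$$
Map this point to the set of $(m',y',\omega')$ such that $(m',y')$ minimizes $\sum_uv_u(y'_u-z_um'_u)$ over $\mathcal K$, and $\omega'$ maximizes $\sum_\tau\omega'_\tau(g_\tau\bar p-p_\tau)$ over $\Omega$. Kakutani's theorem gives a fixed point.

**Slot choice.** At the fixed point, the fast lane is sorted by decreasing $v$. Let $P(x)$ be the integral of the users' $v$ over $[x,1]$, and $0$ for $x>1$. Sort the remaining commuters in the slow lane by decreasing $\rho$, and define $w$ from $\rho$ in the same way. Every commuter then has a best slot within the assigned lane. By Lemma 8, the least value of $\omega_\tau\cdot\text{cost}+\text{payment}$ is $C_u$ in the fast lane and $v_uz_u$ in the slow lane. Type $\tau$ pays $p_\tau$ in total.

**Lane choice.** For given $m'$, the minimum of $\sum v_uy'_u$ is $\sum_{u,u'}m'_um'_{u'}\min\{v_u,v_{u'}\}/(2\theta)$, whose gradient at $m$ is $(C_u)$. The optimality conditions give a number $\xi$ with
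$$v_uz_u-C_u\ge\xi\ \text{ if } m_u>0,\qquad v_uz_u-C_u\le\xi\ \text{ if } m_u<n_u .$$
The least rigid slow-lane state has $z_u=1$ and $C_u\le v_u$, so $\xi\ge0$. The fast-lane state with least $v_u$ has $C_u=v_u$, so $\xi\le0$. Thus $\xi=0$, and lane choices are optimal.

**Budgets.** If $\bar p=0$, every fast-lane user has $v_u=0$ and all $C_u$ vanish. A state with $v_u>0$ would then be in the slow lane while strictly preferring the fast lane. Hence $\bar p>0$.

The surpluses $g_\tau\bar p-p_\tau$ sum to zero, and types with $\omega_\tau>0$ have the maximal surplus. A type with $\omega_\tau=0$ would pay nothing, which would make all surpluses positive. So all weights are positive and all surpluses are zero. Lemma 9 applies with $\lambda_\tau=1/\omega_\tau$. ∎

### B.4. Proof of Proposition 3

Take $w(x)=(1-x)_+$, $P(x)=b(1-x)_+$ and $\lambda=1$. On an ordinary day, every slow slot in $[0,1]$ costs $1$, and every fast slot has cost plus payment at least $1$. On a special day, every fast slot in $[0,1]$ has cost plus payment $b$, and every slow slot costs at least $b$. By Lemma 9, the stated allocation is a KE.

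Now let $b>1$ and take any KE, scaling $P$ so that $\lambda=1$. By Lemma 8, the least fast-lane cost plus payment is $C(\beta)=\mathbb E\min\{\beta,\beta_j\}$. Suppose that a positive mass of ordinary days uses the fast lane. Then $1=C(1)\le z(1)$, so $z=1$ on $(0,1]$. Also $C(b)<b$, so all special days use the fast lane. This exceeds its capacity. The fast lane therefore carries exactly the special days.

By Lemma 8 and (1),
$$\bar c=1-\theta+\frac{\theta b}2,\qquad\bar c^{\rm NOM}=(1-\theta)\Big(1-\theta+\theta\!\int\!\rho\,d\nu\Big)+\theta b\Big(1-\theta+\theta\!\iint\!r\,d\nu\,d\nu\Big).$$
Setting $b=1$ gives (2). ∎

### B.5. Proof of Proposition 4

Divide each type's penalties by its multiplier $\lambda_\tau$. This changes neither rigidities nor any type's cost ratio, and everyone now minimizes cost plus payment. Let $T$ and $T_0$ be the resulting total costs under CARMA and NOM. For the upper bounds, it suffices to prove $T\le T_0$ in (a) and $T\le\Gamma T_0$ in (b).

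Write $z_i=z(\rho_i)$, $r_{ij}=r(\rho_i,\rho_j)$, and similarly for other indices. By Lemma 8, optimal lane choice means
$$\beta_iz_i\le\mathbb E_j\min\{\beta_i,\beta_j\},\qquad\beta_jz_j\ge\mathbb E_{j'}\min\{\beta_j,\beta_{j'}\}.\tag{3}$$
Define
$$S=\mathbb E[\beta_iz_i],\quad M=\mathbb E\min\{\beta_j,\beta_{j'}\},\quad Y=\mathbb E[\beta_ir_{ij}]+\mathbb E[\beta_jz_j],\quad F=\mathbb E[\beta_jr_{jj'}].$$
Lemma 8 and (1) give
$$T=(1-\theta)S+\frac{\theta M}2,\qquad T_0=(1-\theta)^2S+\theta(1-\theta)Y+\theta^2F.\tag{4}$$

**The key inequality.** Since $\rho_i\le1$, we have $1-r_{ij}\le(1-\rho_j)\mathbf 1\{\rho_i>\rho_j\}$. Also $\Pr_i(\rho_i>\rho_j)\le z_j$. With the first inequality in (3), these give
$$S-\mathbb E[\beta_ir_{ij}]\le\mathbb E\big[\min\{\beta_i,\beta_j\}(1-r_{ij})\big]\le\mathbb E\big[\beta_j(1-\rho_j)z_j\big].$$
The second inequality in (3) then yields
$$Y-S\ge\mathbb E[\rho_j\beta_jz_j]\ge\mathbb E\big[\rho_j\min\{\beta_j,\beta_{j'}\}\big].\tag{5}$$

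**Part (a).** By (4), $(T-T_0)/\theta=M/2-(1-\theta)(Y-S)-\theta F$. Using (5) and $\beta_j\ge\min\{\beta_j,\beta_{j'}\}$,
$$\frac{T-T_0}\theta\le\mathbb E\Big[\min\{\beta_j,\beta_{j'}\}\Big(\frac12-(1-\theta)\rho_j-\theta r_{jj'}\Big)\Big]=\int_0^\infty\Pr(\beta_j>t)^2\Big(\frac12-J(\nu_t)\Big)dt .$$
Here $\nu_t$ is the law of $\rho_j$ given $\beta_j>t$. If the spread is at most $R_{\rm all}$, Lemma 11 makes the integral nonpositive.

If $R>R_{\rm all}$, take the minimizer from Lemma 11 and multiply its rigidities by $R_{\rm all}/R$. This lowers the first term of $J$ and preserves the second. Since $J$ is weakly continuous on distributions on $[1/R,1]$, some finitely supported $\nu$ on that interval has $J(\nu)<1/2$. By Proposition 3, $\mathcal E(\nu,b)$ loses in every KE when $b>1$ is close enough to $1$.

**Part (b).** We have $Y\ge S$ by (5) and $Y\ge M$ by (3). Hence $Y\ge(S+(1-\theta)M)/(2-\theta)$. Also $F\ge M/2$, because $r_{jj'}+r_{j'j}\ge1$. Substituting in (4),
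$$T_0\ge\frac{2-2\theta+\theta^2}{2-\theta}\Big((1-\theta)S+\frac{\theta M}2\Big)=\frac T\Gamma .$$

For sharpness, let $\nu$ be uniform on $\{n^{-1},n^{-2},\dots,n^{-n}\}$. As $n\to\infty$, $J(\nu)\to\theta/2$, and the ratio (2) tends to $\Gamma$. ∎

### B.6. Proof of Proposition 5

Let $A=\mathbb E\min\{\rho_i,\rho_{i'}\}\le1$. By Lemma 8, $2\bar q=(1-\theta)A$, and $2\bar q^{\rm NOM}$ is the expected smaller rigidity of two independent members of the population. Therefore
$$2\bar q^{\rm NOM}\ge(1-\theta)^2A+\theta(2-\theta)/R .$$
The resulting bound on $\bar q/\bar q^{\rm NOM}$ increases with $A$, and $A=1$ gives the claim. Equality holds in the KE of Proposition 3 when $\nu$ is the point mass at $1/R$. ∎

### B.7. Proof of Proposition 6

We may assume $R>1$, and we put $\varepsilon=1/R$. We retain the error $e$ of Lemma 10, which is zero in a KE, for use in Appendix B.8.

**Part (a).** Apply Lemma 10 with $\Lambda\equiv\theta$. Using (1) and $z-z^2/2\le1/2$,
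$$\bar c_\tau^{\rm NOM}-\bar c_\tau\ge\mathbb E_\tau\big[\beta\,\big(\theta(f(\rho)-\tfrac12)-e\big)\big].\tag{6}$$
Since $f\ge\varepsilon$, every type gains in a KE when $R<2$.

For $R>2$, start from the KE of $\mathcal E(\nu,1)$ constructed in Appendix B.4, with $\nu$ the point mass at $\varepsilon$. Replace a mass $h$ of commuters by a type that always has $\beta=\rho=1$. Let this type take a uniformly random fast slot with probability $\theta$. By Lemma 9, this is still a KE. The new type has cost $1-\theta/2$, against $1-\theta+\theta(h+(1-h)\varepsilon)$ under NOM. It loses when $h$ is small.

**Part (b): the guarantee.** A least rigid type has $f=1$, so it gains by (6).

Now let $R<R_{\rm fix}$, and fix a type with rigidity $\rho_0$. For each type $\tau$, define $a_\tau\in[0,1]$ by $r(\rho_0,\rho_\tau)=\varepsilon+(1-\varepsilon)a_\tau$. Let $a_S$ and $a_F$ be the averages of $a_\tau$ in the slow and fast lanes. Then
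$$z:=z(\rho_0)=\varepsilon+(1-\varepsilon)a_S,\qquad f(\rho_0)=\varepsilon+(1-\varepsilon)a_F .$$
We measure the fixed type's gain in units of its mean $\beta$. If $a_F\ge3/4$, the gain is at least $\theta/4-e$ by (6).

Otherwise put $\varphi_\tau=\sum_{u\in\mathcal U_\tau}\varphi_u$ and
$$G=\sum_\tau g_\tau(1-a_\tau)=1-(1-\theta)a_S-\theta a_F\ge\frac\theta4,\qquad\Lambda=\frac1G\sum_\tau(1-a_\tau)\varphi_\tau .$$
This $\Lambda$ is a convex combination of the types' purchase densities $\varphi_\tau/g_\tau$. So $\int\Lambda\le1$, and $\int P\Lambda=\bar p$ by Proposition 1. Moreover, $\Lambda\le\theta/G$ and $\int\Lambda=\theta(1-a_F)/G$. Since $(z-y)_+$ is nonincreasing in $y$,
$$\int_0^1(z-y)_+\Lambda(y)\,dy\ge\frac\theta G\int_{a_F}^1(z-y)_+\,dy=\frac{\theta(z-a_F)_+^2}{2G}.$$
By Lemma 10 and (1), the gain is at least $\theta\Psi-e$, where
$$\Psi(a_S,a_F)=\frac{(z-a_F)_+^2}{2G}-(1-\varepsilon)(a_S-a_F).$$

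Put $D=a_S-a_F$ and $W=1-a_S$, so that $z-a_F=D+\varepsilon W$ and $G=W+\theta D$. If $D<0$, then $\Psi>0$. If $D\ge0$, then
$$2G\Psi=\big(1-2\theta(1-\varepsilon)\big)D^2-2(1-2\varepsilon)DW+\varepsilon^2W^2 .$$
This quadratic form has determinant $\varepsilon^2(1-\varepsilon)(3R-R^2-2\theta)$, which is positive for $1<R<R_{\rm fix}$. The form is thus positive definite, and $D+W\ge1/4$ gives $\Psi>0$.

Hence $\Psi$ is continuous and positive on $[0,1]\times[0,3/4]$. Its minimum there is positive and depends only on $\theta$ and $R$. This proves the guarantee.

**Part (b): sharpness.** Fix $z\in(\varepsilon,1)$, and put $a=(z-\varepsilon)/(1-\varepsilon)$ and $G=1-(1-\theta)a>\theta$. For small $h>0$, and $L>0$ to be chosen, set
$$P(y)=\max\{z-y,\ h(1-y),\ 0\}+L(h-y)_+,\qquad y_h=\frac{z-h}{1-h}.$$
We use three types with independent days, allocated as follows.

| Type | $\rho$ | $\beta$ | Fast-lane use | Slow-lane use |
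|---|---|---|---|---|
| 1 | $\varepsilon$ | $1$ | share $1-h$ of $[h,y_h]$ | none |
| 1 | $\varepsilon$ | $h$ | all of $[y_h,1]$ | all of $[a,1]$ |
| 2 | $1$ | $1+L$ | all of $[0,h]$ | none |
| 2 | $1$ | $1$ | none | part of $[0,a]$ |
| 3 | $1$ | $1$ | share $h$ of $[h,y_h]$ | rest of $[0,a]$ |

Let $w(x)$ be the integral of slow-lane rigidity over $[x,1]$. The least slow-lane cost is then $\beta$ for type 1 and $\beta z$ for types 2 and 3. The least fast-lane cost plus payment is $h$, $z$ and $z+Lh$ for $\beta=h$, $1$ and $1+L$, respectively. So all choices in the table are optimal with $\lambda_\tau=1$.

It remains to balance the budgets. The table determines $g_1$, and we define $\bar p$ as type 1's total payment divided by $g_1$. As $h\to0$,
$$g_1\to G,\qquad\bar p\to\frac{\theta z^2}{2G}<\frac z2 .$$
Define $g_3$ as type 3's total payment divided by $\bar p$. Its mean price per ride tends to $z/2$, so for small $h$ the mass $g_3$ exceeds its fast-lane mass. Also $g_3\to0$. Put $g_2=1-g_1-g_3$, which tends to $1-G>0$. Choose $L>0$ so that type 2's total payment, $\theta(zh+(L-1)h^2/2)$, equals $g_2\bar p$. Give each state the probability implied by these masses. Every type now pays $\bar p$ on average, and Lemma 9 gives a KE.

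Type 3 has cost $z-\bar p$, against $1-(1-\varepsilon)g_1$ under NOM. As $h\to0$, its cost ratio tends to
$$\frac{z-\theta z^2/(2G)}{(1-\theta)z+\theta\varepsilon}.\tag{7}$$
For $R>R_{\rm fix}>2$, choose $z=\varepsilon/(1-\varepsilon)\in(\varepsilon,1)$, so that $a=z^2$. Then (7) exceeds $1$ exactly when $2(1-\varepsilon)G>1$. This simplifies to $R^2-3R+2\theta>0$, which holds.

**Part (c).** Lemma 10 with $\Lambda=0$, together with (1), gives $\bar c_\tau\le\mathbb E_\tau[\beta z(\rho)]\le\bar c_\tau^{\rm NOM}/(1-\theta)$. With $z=\sqrt\varepsilon$ and $\varepsilon\to0$, the ratio (7) tends to $1/(1-\theta)$. ∎

### B.8. Proof of Proposition 7

**Part (a).** The guarantees in Appendix B.7 use only Proposition 1 and Lemma 10, which also hold in an SNE. They bound each type's gain below by $(\kappa-e)\,\mathbb E_\tau\beta$, where $\kappa>0$ depends only on $\theta$ and $R$. Choose $\delta_0$ with $5(1-\delta_0)^{1/4}<\kappa$.

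**Part (b).** Choose an integer $L$ such that $K=\theta L$ is an even integer. Each commuter cycles through days $t=1,\dots,L$, with $\beta=\delta^{-t}$ on day $t$. The first $L-K$ days are ordinary, with $\rho=1$. The last $K$ are special, with rigidities drawn independently from $\nu$. This is a finite irreducible chain, and its stationary law spreads the population evenly over the cycle.

Set $w(x)=P(x)=(1-x)_+$ and $\bar p=\theta/2$. Consider the following plan.

- Begin the cycle with balance $\bar p$.
- On ordinary days, take a uniformly random slow slot in $[0,1]$.
- Group the special days into consecutive pairs. On the first day of a pair, buy the fast slot whose price $X$ is drawn uniformly from $[0,1/2]$. On the second, buy the slot with price $1-X$.

The balance on the second day reveals $X$, so the plan depends only on the state and the balance.

*Feasibility.* Payments through the $l$-th special day total at most $l/2$. The karma available by then is $(L-K+l)\theta/2\ge l/2$. For $l=K$, both equal $K/2$, so the balance is exhausted and the next cycle begins with $\bar p$. The induced distribution is stationary, fills both lanes uniformly on $[0,1]$, and has mean payment $\bar p$.

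*Optimality.* On any day, the least cost attainable with payment $p\in[0,1]$ is $\beta(1-p)$, and the plan attains it. A commuter therefore maximizes a weighted sum of payments, where the weights are the discounted values of $\beta$. These weights are constant within a cycle and fall by the factor $\delta^L$ between cycles. By summation by parts, any feasible plan that exhausts the balance at the end of every cycle is optimal. At states and balances that the plan does not reach, use any optimal policy. One exists because the daily cost is bounded and continuous in the payment, and the feasible payments form a compact interval that varies continuously with the balance. This gives an SNE.

As $\delta\to1$, every $\beta$ tends to $1$, while rigidities and slot choices do not change. The two costs therefore tend to $1-\theta/2$ and $1-\theta+\theta J(\nu)$. ∎
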